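\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\Wt}{\widetilde{W}_\Gamma}
\newcommand{\Wh}{\widehat{W}_\Gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A square-root law for local scalings in BDDC and FETI-DP solvers for the cardiac Bidomain equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexpensive replacements for the deluxe scaling are constructed, and their limits are determined, for Balancing Domain Decomposition by Constraints (BDDC) and Dual-Primal Finite Element Tearing and Interconnecting (FETI-DP) preconditioners of the three-dimensional Bidomain Jacobian.
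The setting is that of cubic subdomains, trilinear elements with mass lumping, and vertex, edge and face constraints.
The two conductivities may jump independently between subdomains. Their anisotropy and variation inside each subdomain, and the relative variation of the positive reaction coefficient, are assumed to be bounded.
For all such data, the best value of the largest eigenvalue that can be reached by a scaling with a prescribed stencil width is determined up to a factor $C(1+\log(H/h))^2$.
For nodal scalings, given by arbitrary $2\times2$ matrices at each node, the worst case has the exact order $(H/h)^{1/2}$.
This loss can occur only at faces across which the better conducting medium changes.
Without such faces, an explicit nodal scaling gives the bound $C(1+\log(H/h))^2$, independently of the time step and of the jumps. A scaling based on moving averages gives this bound in all cases, at a cost linear in the number of interface nodes.
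The usual $\rho$-scaling is robust in the time step if and only if the two conductivities jump by the same factors.
\end{abstract}

\section{Introduction}
The purpose of this paper is to find out how simple the interface scaling of a BDDC or FETI-DP preconditioner for the Bidomain system can be, if the preconditioner is to be robust in the time step and in the conductivities.
This system governs the intra- and extracellular potentials of cardiac tissue \cite{CPS}. Each potential diffuses with its own conductivity, and the two are coupled through the cell membrane. After time discretization, the coupling becomes stronger as the time step $\tau$ decreases.

FETI-DP goes back to \cite{Farhat} and BDDC to \cite{Dohrmann}, and the two methods have essentially the same spectrum \cite{MDT,MS}.
Both need a scaling, that is, a rule for averaging the values that neighboring subdomains assign to the interface.
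For a scalar diffusion equation with subdomainwise constant coefficient, the nodal weights of the $\rho$-scaling give bounds that are independent of the jumps \cite{KWD,TW}.
The deluxe scaling was developed for $H(\mathrm{curl})$ problems, which have two coefficients \cite{DW}. It replaces these weights by dense matrices built from Schur complements. Its optimality properties are studied in \cite{PD}, and it has been observed to reduce the size of adaptive coarse spaces considerably \cite{KRR,BKL}.

Dual-primal methods for the semi-implicit Bidomain system were analyzed by Zampini \cite{Zampini}.
The work closest to ours is that of Huynh, Pavarino and Scacchi \cite{HPS}, who treat the Jacobian of a decoupled implicit scheme with deluxe scaling. Their key estimate is of order $(1+\log(H/h))^3$, with a factor that grows like $H^2/(\tau\sigma_m)$, where $\sigma_m$ is the smallest conductivity.
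In their Test 3, however, the $\rho$- and deluxe scalings give almost identical condition numbers, and the deluxe runs take up to about three times as long.
This raises the question of whether nodal weights always suffice for the Bidomain system.

We answer this question for cubic subdomains with vertex, edge and face constraints. The constants depend only on the anisotropy and variation bound in Assumption \ref{ass}. The results concern the largest eigenvalue $\lambda$ of the preconditioned operators, whose relation to the condition number is recalled in Section \ref{sec:prec}.
Our main result, Theorem \ref{thm:main}, determines up to a squared logarithm the smallest $\lambda$ that can be reached by scalings coupling only nodes at distance less than $\delta$. It does so for each set of coefficients, and it has three consequences.
\begin{itemize}
\item The best nodal scaling has $\lambda\le C(H/h)^{1/2}$. This order is attained by a checkerboard tissue in which the two media exchange their conductivities.
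\item If the same medium is the better conductor everywhere, an explicit nodal scaling has $\lambda\le C(1+\log(H/h))^2$.
\item For arbitrary jumps the same bound is reached by a scaling of linear cost, which needs no Schur complements.
\end{itemize}
Theorem \ref{thm:rho} gives a two-sided estimate for the $\rho$-scaling. It shows that this scaling is quasi-optimal, uniformly in $\tau$, when the conductivity coefficients are constant, as in the tests of \cite{HPS}. It also shows that $\lambda$ grows like $1/\tau$ on a fixed mesh as soon as the two conductivities jump by different factors.

Classical lower bounds in substructuring, such as \cite{BS}, concern a given preconditioner. Ours hold for all scalings of a given stencil width, even if these are optimized for the data.
Several ingredients are borrowed. Changes of variables that separate coupled potentials are used in \cite{PRM}, and the need to respect the kernel of the coupling term is well known in multigrid, see \cite{BHKMZ}. Our edge weights are a block version of stiffness scaling \cite{RF}. The square root comes from a balance between the lowest and highest interface frequencies, as it does for Robin parameters in optimized Schwarz methods \cite{Gander}.

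Sections \ref{sec:model} and \ref{sec:num} describe the model and its discretization. Section \ref{sec:dd} defines the scalings and the preconditioners. The estimates are proved in Section \ref{sec:rate}, and Section \ref{sec:cons} contains their consequences.

\section{The cardiac Bidomain model}\label{sec:model}
Let $u_i$ and $u_e$ be the intra- and extracellular potentials in $\Omega\subset\mathbb{R}^3$, let $v=u_i-u_e$, and let $\mathbf{w}$ collect the gating variables. The equations are
\begin{equation*}
\begin{cases}
\ \ \chi C_m\,\partial_t v-\operatorname{div}(D_i\nabla u_i)+\Ion(v,\mathbf{w})=0,\\
-\chi C_m\,\partial_t v-\operatorname{div}(D_e\nabla u_e)-\Ion(v,\mathbf{w})=-I^e_{\mathrm{app}},\\
\ \ \partial_t \mathbf{w}=\mathbf{R}(v,\mathbf{w}),
\end{cases}
\end{equation*}
with insulating boundary conditions and an applied current of zero mean. Here $\chi C_m$ is the membrane capacitance per unit volume, and $D_i$, $D_e$ are symmetric positive definite conductivity tensors. The potentials are determined up to a common additive constant.

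\section{Numerical methods}\label{sec:num}
{\bf a) Space discretization.}
The domain is a box made of $N\ge2$ cubes $\Omega_j$ of side $H$, arranged in a Cartesian grid. Each cube carries a uniform mesh of size $h=H/n$, with $n\ge4$. We denote by $V_h(\Omega_j)$ the space of continuous $Q_1$ functions and by $M^{(j)}_x$ the lumped mass of the node $x$ in $\Omega_j$. We set
\[
L=1+\log(H/h).
\]

{\bf b) Decoupled implicit time discretization.}
As in \cite{HPS}, the gating variables are advanced first. The potentials are then advanced by a Backward Euler step, which is solved by Newton's method. After division by $\tau$, the Jacobian is assembled from the local forms
\begin{equation*}
a^{(j)}(u,u)=\sum_{\star=i,e}\int_{\Omega_j}\nabla u_\star\cdot D_\star\nabla u_\star\,dx+\sum_{x}M^{(j)}_x\,c(x)\,u_v(x)^2,
\qquad c=\frac{\chi C_m}{\tau}+\frac{\partial \Ion}{\partial v},
\end{equation*}
where the derivative is evaluated at the current Newton iterate. Here and below, $u_v=u_i-u_e$ for any pair $u=(u_i,u_e)$.

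\medskip
{\bf c) Properties of the Jacobian bilinear form.}
The following hypothesis is in force throughout the paper.
\begin{assumption}\label{ass}
There are positive numbers $\sigma_i^{(j)}$, $\sigma_e^{(j)}$, $\gamma$ and a constant $C_0$ such that
\[
C_0^{-1}\sigma_\star^{(j)}I\le D_\star\le\sigma_\star^{(j)}I\quad\text{in }\Omega_j\quad(\star=i,e),
\qquad \gamma\le c(x)\le C_0\gamma\quad\text{at all nodes.}
\]
\end{assumption}
If $|\partial\Ion/\partial v|\le K$ at the current iterate, the second condition holds for all $\tau\le\chi C_m/(2K)$, with $\gamma=\chi C_m/(2\tau)$ and any $C_0\ge3$.
We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $C_0$, and $A\sim B$ if also $B\lesssim A$. No relation between $H$, $h$, $\gamma$ and the numbers $\sigma_\star^{(j)}$ is assumed.

The \emph{dominant medium} of $\Omega_j$ is the one with the larger $\sigma_\star^{(j)}$, ties being broken arbitrarily. For a pair $u$ on $\Omega_j$, we denote by $u_m$ its component in that medium. We define
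\begin{equation*}
\alpha_j=\max_\star\sigma_\star^{(j)},\qquad
\beta_j=\min_\star\sigma_\star^{(j)},\qquad
\ell_j=\min\Big\{H,\max\big\{h,\sqrt{\beta_j/\gamma}\big\}\Big\},\qquad
g_j=\gamma\ell_j .
\end{equation*}
The length $\ell_j$ is the width of a discrete boundary layer of the transmembrane potential. Since the other component of $u$ is $u_m\pm u_v$, we have
\begin{equation}\label{eq:equiv}
a^{(j)}(u,u)\sim\sum_{\star}\sigma_\star^{(j)}|u_\star|_1^2+\gamma\|u_v\|_0^2
\sim\alpha_j|u_m|_1^2+\beta_j|u_v|_1^2+\gamma\|u_v\|_0^2,
\end{equation}
where $|\cdot|_1$ is the $H^1(\Omega_j)$ seminorm and $\|\cdot\|_0$ is the $L^2(\Omega_j)$ norm.

\section{Dual-primal preconditioners and their scalings}\label{sec:dd}
\subsection{Non-overlapping dual-primal spaces}
The interface $\Gamma$ consists of the nodes that belong to at least two closed cubes. It splits into open faces $\F$, open edges $\E$ and vertices of the cubes. Shared edges and vertices on $\partial\Omega$ are included. We identify a face or edge $\G$ with its set of nodes, and we denote by $\mN_\G$ the set of subdomains sharing it.

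An element $u=(u^{(j)})_j$ of $W_\Gamma$ consists of one pair of interface traces for each subdomain. The subspace of continuous elements is $\Wh$. The space $\Wt$ is defined by the \emph{primal constraints}: for both potentials, the vertex values and the arithmetic means over the nodes of each edge and each face agree between subdomains. This is the choice called V+E+F in \cite{HPS}.

The Schur complement energy $|u^{(j)}|^2_{S^{(j)}}$ is the minimum of $a^{(j)}$ over all finite element extensions of $u^{(j)}$, and $|u|_S^2=\sum_j|u^{(j)}|^2_{S^{(j)}}$. We identify a trace with its minimizing extension. On $\Wt$, the seminorm $|\cdot|_S$ vanishes only on the multiples of the constant pair $(1,1)$, which we factor out.

\subsection{Scaling operators}\label{sec:scal}
A \emph{scaling} $D$ assigns to every face or edge $\G$ matrices $D_\G^{(j)}$, $j\in\mN_\G$. They act on the values of both potentials on $\G$ and satisfy $\sum_jD_\G^{(j)}=I$. The average $E_Du\in\Wh$ of $u\in\Wt$ keeps the vertex values and equals $\sum_jD^{(j)}_\G u^{(j)}|_\G$ on $\G$. We put $P_D=I-E_D$.

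Let $\delta\in\{h,2h,\dots,H\}$. We say that $D$ has \emph{range} $\delta$ if the $2\times2$ blocks of $D_\G^{(j)}$ that couple two nodes $x,y$ vanish whenever $|x-y|_\infty\ge\delta$. Scalings of range $h$ are called \emph{nodal}, and every scaling has range $H$. The entries may have any size and sign, may vary from node to node, and may depend on all the data.

\medskip
{\bf $\rho$-scaling.} This is the nodal scaling $D_\rho$ with blocks $\operatorname{diag}(d_i^{(j)},d_e^{(j)})$ on $\G$, where
\[
d_\star^{(j)}=\sigma_\star^{(j)}\Big/\sum_{k\in\mN_\G}\sigma_\star^{(k)} .
\]
We denote the mismatch of the two weights by $\theta_\G^{(j)}=d_i^{(j)}-d_e^{(j)}$.

\medskip
{\bf Deluxe scaling.} Here $D_\G^{(j)}=(\sum_kS_\G^{(k)})^{-1}S_\G^{(j)}$, where $S^{(j)}_\G$ is the principal block of the local Schur complement associated with $\G$.

\medskip
{\bf Filtered scaling.} We now construct a scaling $D_\delta$ of range $\delta$. At each node of an edge $\E$ we use the blocks
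\begin{equation}\label{eq:B}
\Big(\sum_{k\in\mN_\E}B_k\Big)^{-1}B_j,\qquad
B_j=\begin{bmatrix}\sigma_i^{(j)}&0\\0&\sigma_e^{(j)}\end{bmatrix}
+\gamma h^2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\end{equation}
For a face $\F$ shared by $\Omega_j$ and $\Omega_k$, let
\[
\alpha_\F=\min\{\alpha_j,\alpha_k\},\qquad\beta_\F=\max\{\beta_j,\beta_k\},\qquad g_\F=\max\{g_j,g_k\}.
\]
We call $\F$ \emph{reversed} if, for one of the two orderings of $j$ and $k$,
\[
\min\{\sigma_i^{(j)},\sigma_e^{(k)}\}>\max\{\sigma_e^{(j)},\sigma_i^{(k)}\}.
\]
Equivalently, the dominant media on the two sides differ and $\alpha_\F>\beta_\F$.

Whenever a single face is considered, we use the following \emph{face convention}. We drop the subscript from $\alpha_\F,\beta_\F,g_\F$. We number the two subdomains so that $\beta_1\le\beta_2$, whence $\beta=\beta_2$ and $g_1\le g_2=g$. We suppose that the dominant medium of $\Omega_1$ is the intracellular one. Otherwise the letters $i$ and $e$ are exchanged in all formulas.

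Let $t=1$ if $\alpha_1\le\alpha_2$ and $t=0$ otherwise. For an operator $\Pi$ on scalar functions on $\F$, we set
\begin{equation}\label{eq:D}
D_\F^{(2)}=\begin{bmatrix}t\,\Pi&0\\(t-1)\Pi&I\end{bmatrix},\qquad D_\F^{(1)}=I-D_\F^{(2)},
\end{equation}
where the blocks refer to the components $i$ and $e$.
If $\F$ is not reversed, we take $\Pi=I$. The average then takes $u_v$ from the side with the larger $\beta_j$, and $u_i$ from the side with the larger $\alpha_j$.
If $\F$ is reversed, we take
\begin{equation}\label{eq:choice}
\Pi=0,\quad\Pi=\Pi_r\quad\text{or}\quad\Pi=I,
\qquad\text{according to which of}\quad
\frac{Hg}{\alpha},\quad\frac{\alpha}{\delta g},\quad L^2\frac{\alpha}{\beta}\quad\text{is smallest.}
\end{equation}
To compute $\Pi_r\psi$, we set $\psi=0$ on $\partial\F$, extend it by odd reflection, and take the moving average over centered squares of $(2r+1)^2$ nodes. The integer $r\ge0$ is the largest one with
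\begin{equation}\label{eq:d}
(2r+1)h\le d:=\max\big\{h,\min\{\delta,\alpha/g\}\big\}.
\end{equation}
Since $rh<\delta$, the scaling $D_\delta$ has range $\delta$. With running sums, $D_\delta$ and its transpose can be applied in $O(1)$ operations per interface node, for every $\delta$.

\subsection{FETI-DP and BDDC preconditioners}\label{sec:prec}
Let $\widetilde S_\Gamma$ and $\widehat S_\Gamma$ be the Schur complements on $\Wt$ and $\Wh$, and let $B$ be the jump operator. BDDC preconditions $\widehat S_\Gamma$ by $E_D\widetilde S_\Gamma^{-1}E_D^T$. FETI-DP preconditions $B\widetilde S_\Gamma^{-1}B^T$ by $B_D\widetilde S_\Gamma B_D^T$, where $B_D^TB=P_D$.
By \cite{MDT,MS}, the two preconditioned operators have the same eigenvalues apart from $0$ and $1$, and all their nonzero eigenvalues are at least $1$. The largest one is
\begin{equation}\label{eq:lambda}
\lambda(D)=\sup_{u\in\Wt}\frac{|E_Du|_S^2}{|u|_S^2}=\sup_{u\in\Wt}\frac{|P_Du|_S^2}{|u|_S^2}.
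\end{equation}
This remains true if primal constraints are added, except that the last supremum is $0$ when $\Wt=\Wh$.

Thus $\lambda(D)$ bounds both condition numbers from above. If BDDC is applied to the full Jacobian system with exact interior solves, as in \cite{Dohrmann}, the interior unknowns contribute the eigenvalue $1$, and $\lambda(D)$ is exactly the condition number. For the interface formulations, our lower bounds concern the largest eigenvalue only.

\section{Convergence rate estimates}\label{sec:rate}
We begin with some scalar tools. For nodal functions on a face or an edge, let
\[
\|\psi\|_\F^2=h^2\sum_{x\in\F}\psi(x)^2,\qquad\|\psi\|_\E^2=h\sum_{x\in\E}\psi(x)^2,
\]
and let $\bar\psi_\F$, $\bar\psi_\E$ be the arithmetic means. Let $|\psi|_\F$ be the least value of $|z|_1$ over the functions $z\in V_h(\Omega_j)$ that equal $\psi$ on $\F$ and vanish at all other nodes of $\partial\Omega_j$. It is the same for both sides of $\F$. We use coordinates $(x_1,x_2)\in(0,H)^2$ on $\F$. For a multiple $s$ of $h$ with $0<s<H$, we put
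\[
[\psi]_s^2=\frac{h^2}{s}\sum_{x,\ x+se_1\in\F}|\psi(x+se_1)-\psi(x)|^2 .
\]

\begin{lemma}\label{lem:tools}
For $z\in V_h(\Omega_j)$ and $0<\ell\le H$,
\begin{gather}
|z-\bar z_\F|_\F^2\lesssim L^2|z|_1^2,\qquad
\|z-\bar z_\F\|_\F^2\lesssim H|z|_1^2,\qquad
\|z-\bar z_\E\|_\E^2\lesssim L|z|_1^2,\label{eq:std}\\
\|z\|_\F^2\lesssim\ell^{-1}\|z\|_0^2+\ell|z|_1^2,\qquad [z]_s^2\lesssim|z|_1^2.\label{eq:trace}
\end{gather}
Let $\hat\psi_p$, $p\in\{1,\dots,n-1\}^2$, be the coefficients of $\psi$ in the $\|\cdot\|_\F$-orthonormal basis of multiples of $\sin(\pi p_1x_1/H)\sin(\pi p_2x_2/H)$, and let $\xi_p=|p|/H$. Then
\begin{equation}\label{eq:sine}
|\psi|_\F^2\sim\sum_p\xi_p\hat\psi_p^2\lesssim\|\psi\|_\F\,\|\nabla_h\psi\|_\F ,
\end{equation}
where $\nabla_h\psi$ collects the difference quotients along the mesh edges of the face, with $\psi=0$ on $\partial\F$.
\end{lemma}

\begin{proof}
The estimates \eqref{eq:std} are the standard face, trace and edge inequalities combined with Poincar\'e's inequality, see \cite[Section 4.6, in particular Lemmas 4.16 and 4.24]{TW}.
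The first estimate in \eqref{eq:trace} follows by integration along lines normal to $\F$. For the second, apply the first with $\ell=s$ to $\zeta=z(\cdot+se_1)-z$ on the box where $\zeta$ is defined, and use $\|\zeta\|_0\le s|z|_1$ and $|\zeta|_1\le2|z|_1$.

The equivalence in \eqref{eq:sine} is classical too, cf.\ \cite{Dryja}. The form $|z|_1^2$ is equivalent to the seven-point difference energy, which the sine basis decouples. The mode $p$ contributes $\hat\psi_p^2$ times a quantity equivalent to
\[
\min\Big\{h\sum_{l=0}^{n-1}\big(h^{-2}(z_{l+1}-z_l)^2+\xi_p^2z_l^2\big):\ z_0=1,\ z_n=0\Big\}.
\]
This minimum is of order $\xi_p$, because $H^{-1}\le\xi_p\le\sqrt2\,h^{-1}$. The last bound follows from the Cauchy--Schwarz inequality and $\|\nabla_h\psi\|_\F^2\sim\sum_p\xi_p^2\hat\psi_p^2$.
\end{proof}

We can now state the two results of this section.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let vertex, edge and face constraints be used. For $\delta\in\{h,2h,\dots,H\}$, define
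\[
\Lambda_\delta=\max_{\F\ \mathrm{reversed}}\ \min\Big\{\frac{Hg_\F}{\alpha_\F},\ \frac{\alpha_\F}{\delta g_\F},\ \frac{\alpha_\F}{\beta_\F}\Big\},
\]
with $\Lambda_\delta=0$ if no face is reversed. Then every scaling $D$ of range $\delta$ satisfies
\begin{equation}\label{eq:mainlow}
\lambda(D)\gtrsim1+\Lambda_\delta,
\end{equation}
and the filtered scaling satisfies
\begin{equation}\label{eq:mainup}
\lambda(D_\delta)\lesssim L^2+\min\big\{L^2\Lambda_\delta,\ (H/\delta)^{1/2}\big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rho}
Under the same hypotheses, let $\omega_\F=Hg_\F$ for faces, $\omega_\E=\gamma h^2$ for edges, and
\[
R=\max_\G\ \max_{j\in\mN_\G}\ \big(\theta_\G^{(j)}\big)^2\,\frac{\omega_\G}{\alpha_j}.
\]
Then $1+R\lesssim\lambda(D_\rho)\lesssim L^2+LR$.
\end{theorem}

The idea behind Theorem \ref{thm:main} is the following. Suppose that both potentials jump across a reversed face by the same wave of frequency $\xi$. The jump can be removed by moving both potentials on one side, at cost $\alpha\xi$. It can also be removed by moving only the non-dominant potential on each side, which charges a layer of membrane and costs $\beta\xi+g$. When $\alpha\gg\beta$, the cheaper option changes near the wavelength $\alpha/g$, and a scaling of much shorter range cannot detect this change.

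The proofs rest on four lemmas. The first one estimates energies on a single subdomain.

\begin{lemma}\label{lem:energy}
For every finite element pair $u$ on $\Omega_j$,
\begin{equation}\label{eq:vtrace}
g_j\|u_v\|_\F^2+\gamma h^2\|u_v\|_\E^2\lesssim a^{(j)}(u,u).
\end{equation}
If a trace $\varphi$ of $\Omega_j$ vanishes at all interface nodes outside a face $\F$, then
\begin{equation}\label{eq:facecost}
|\varphi|_{S^{(j)}}^2\lesssim\alpha_j|\varphi_m|_\F^2+\beta_j|\varphi_v|_\F^2+g_j\|\varphi_v\|_\F^2
\sim\sum_\star\sigma_\star^{(j)}|\varphi_\star|_\F^2+g_j\|\varphi_v\|_\F^2 .
\end{equation}
If it vanishes at all interface nodes outside an edge $\E$, then
\begin{equation}\label{eq:edgecost}
|\varphi|_{S^{(j)}}^2\lesssim h\sum_{x\in\E}\varphi(x)^TB_j\varphi(x)
=\sum_\star\sigma_\star^{(j)}\|\varphi_\star\|_\E^2+\gamma h^2\|\varphi_v\|_\E^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:trace}, $g_j\|u_v\|_\F^2\lesssim\gamma\|u_v\|_0^2+\gamma\ell_j^2|u_v|_1^2$. If $\ell_j>h$, then $\gamma\ell_j^2\le\beta_j$. If $\ell_j=h$, the last term is $\lesssim\gamma\|u_v\|_0^2$ by the inverse inequality. Moreover, $h^2\|u_v\|_\E^2\lesssim\|u_v\|_0^2$. Now \eqref{eq:vtrace} follows from \eqref{eq:equiv}. Extending $\varphi$ by zero to all other nodes gives \eqref{eq:edgecost}.

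For \eqref{eq:facecost}, we extend $\varphi_m$ by the function that realizes $|\varphi_m|_\F$. By \eqref{eq:equiv}, it remains to find an extension $z$ of $\varphi_v$ with
\[
\beta_j|z|_1^2+\gamma\|z\|_0^2\lesssim\beta_j|\varphi_v|_\F^2+g_j\|\varphi_v\|_\F^2 .
\]
Let $y$ realize $|\varphi_v|_\F$. If $\beta_j\ge\gamma H^2$, take $z=y$ and use Friedrichs' inequality. If $\beta_j\le\gamma h^2$, take the extension by zero, whose energy is $\lesssim\gamma h\|\varphi_v\|_\F^2$.
In the remaining case $\beta_j=\gamma\ell_j^2$, and we take for $z$ the nodal interpolant of $(1-\operatorname{dist}(\cdot,\F)/\ell_j)_+\,y$, with the distance measured to the plane of $\F$. Let $\Sigma$ be the part of $\Omega_j$ within distance $2\ell_j$ of this plane. Then
\[
|z|_1^2+\ell_j^{-2}\|z\|_0^2\lesssim|y|_1^2+\ell_j^{-2}\|y\|_{L^2(\Sigma)}^2\lesssim|y|_1^2+\ell_j^{-1}\|\varphi_v\|_\F^2,
\]
where the last step is an integration along normal lines. Multiplication by $\beta_j$ gives the claim.
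\end{proof}

The second lemma describes the jump across a face.

\begin{lemma}\label{lem:jump}
Let $u\in\Wt$. With the face convention, let $w=u^{(1)}-u^{(2)}$ on $\F$ and $J=|u^{(1)}|^2_{S^{(1)}}+|u^{(2)}|^2_{S^{(2)}}$. Then
\begin{equation}\label{eq:wv}
\beta_1|w_v|_\F^2+g_1\|w_v\|_\F^2\lesssim L^2J .
\end{equation}
Moreover, $w_i=y+z$, where $z=0$ if the two dominant media coincide, and
\begin{equation}\label{eq:yz}
\alpha|y|_\F^2\lesssim L^2J,\qquad\alpha\|y\|_\F^2\lesssim HJ,\qquad
\beta|z|_\F^2\lesssim L^2J,\qquad g\|z\|_\F^2\lesssim J .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde u^{(j)}$ be $u^{(j)}$ minus its mean over $\F$. The face constraints give $w=\tilde u^{(1)}-\tilde u^{(2)}$. Since $\beta_1\le\beta_2$, the first term in \eqref{eq:wv} is bounded by means of \eqref{eq:std} and \eqref{eq:equiv}. Since $g_1\le g_2$, the second is bounded by means of \eqref{eq:vtrace}.

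Let $\varepsilon=0$ if the dominant media coincide and $\varepsilon=1$ otherwise. Then $u_i^{(1)}=u_m^{(1)}$ and $u_i^{(2)}=u_m^{(2)}+\varepsilon u_v^{(2)}$. We put
\[
y=\tilde u_m^{(1)}-\tilde u_m^{(2)},\qquad z=-\varepsilon\,\tilde u_v^{(2)}.
\]
The first three bounds in \eqref{eq:yz} follow from \eqref{eq:std} and \eqref{eq:equiv}, because $\alpha\le\alpha_1,\alpha_2$ and $\beta=\beta_2$. The last one follows from $\|z\|_\F\le\|u_v^{(2)}\|_\F$ and \eqref{eq:vtrace}, because $g=g_2$.
\end{proof}

For any scaling and any $u\in\Wt$, let $\varphi_\G^{(j)}$ be the restriction of $(P_Du)^{(j)}$ to $\G$, extended by zero. Since $P_Du$ vanishes at the vertices and a cube has $18$ faces and edges,
\begin{equation}\label{eq:split}
|P_Du|_S^2\le18\sum_\G Q_\G,\qquad Q_\G=\sum_{j\in\mN_\G}|\varphi_\G^{(j)}|_{S^{(j)}}^2 .
\end{equation}
On a face, $\varphi_\F^{(1)}=D_\F^{(2)}w$ and $\varphi_\F^{(2)}=-D_\F^{(1)}w$.

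\begin{lemma}\label{lem:upper}
The filtered scaling satisfies
\[
\lambda(D_\delta)\lesssim L^2+\max_{\F\ \mathrm{reversed}}\min\Big\{\frac{Hg_\F}{\alpha_\F},\ \frac{\alpha_\F}{\delta g_\F},\ L^2\frac{\alpha_\F}{\beta_\F}\Big\},
\]
where an empty maximum is $0$.
\end{lemma}

\begin{proof}
By \eqref{eq:lambda} and \eqref{eq:split}, it suffices to bound each $Q_\G$ by the energy of $u$ in the adjacent subdomains.

{\bf Face contributions.} We write the jump as
\[
w=(\Pi w_i,\ \Pi w_i)+\big((I-\Pi)w_i,\ 0\big)+\big(0,\ (I-\Pi)w_i-w_v\big).
\]
By \eqref{eq:D}, the third term is part of $\varphi_\F^{(1)}$ and the second is part of $-\varphi_\F^{(2)}$. The first is assigned to a side with $\alpha_j=\alpha$, and it has no transmembrane component. The third has no dominant component in $\Omega_1$. The second vanishes unless $\F$ is reversed, and then it has no dominant component in $\Omega_2$. Hence \eqref{eq:facecost} and \eqref{eq:wv} give
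\begin{equation}\label{eq:QF}
Q_\F\lesssim L^2J+\alpha|\Pi w_i|_\F^2+\beta|(I-\Pi)w_i|_\F^2+g\|(I-\Pi)w_i\|_\F^2 .
\end{equation}
We insert $w_i=y+z$ and use \eqref{eq:yz}.

If $\F$ is not reversed, then $\Pi=I$, and $z=0$ or $\alpha\le\beta$. Thus $Q_\F\lesssim L^2J$.

Let $\F$ be reversed, so that $\beta<\alpha$. For $\Pi=0$ we obtain $Q_\F\lesssim(L^2+Hg/\alpha)J$, and for $\Pi=I$ we obtain $Q_\F\lesssim L^2(\alpha/\beta)J$.
The operator $\Pi_r$ is diagonal in the sine basis, with eigenvalues $\mu_p=\mu(p_1)\mu(p_2)$, where
\[
\mu(q)=\frac1{2r+1}\sum_{|l|\le r}\cos\frac{\pi ql}{n}=\frac{\sin\big((2r+1)\pi q/(2n)\big)}{(2r+1)\sin\big(\pi q/(2n)\big)} .
\]
The first formula gives $|\mu(q)|\le1$ and $|1-\mu(q)|\le\pi qr/n$. The second gives $|\mu(q)|\le n/((2r+1)q)$. Since $d/3\le(2r+1)h\le d$, we conclude that
\[
|\mu_p|\lesssim\min\{1,(d\xi_p)^{-1}\},\qquad|1-\mu_p|\lesssim\min\{1,d\xi_p\}.
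\]
By \eqref{eq:sine}, $\Pi_r$ is uniformly bounded in both $\|\cdot\|_\F$ and $|\cdot|_\F$, and
\[
|\Pi_r\psi|_\F^2\lesssim d^{-1}\|\psi\|_\F^2,\qquad\|(I-\Pi_r)\psi\|_\F^2\lesssim d\,|\psi|_\F^2 .
\]
By the boundedness of $\Pi_r$, all contributions of $y$ and $z$ to \eqref{eq:QF} are $\lesssim L^2J$, except possibly $\alpha|\Pi_rz|_\F^2$ and $g\|(I-\Pi_r)y\|_\F^2$. For the former, \eqref{eq:d} gives
\[
\alpha|\Pi_rz|_\F^2\lesssim\frac{\alpha}{dg}\,J\le\Big(1+\frac{\alpha}{\delta g}\Big)J .
\]
The latter vanishes if $r=0$. If $r\ge1$, then $d>h$, so $d\le\alpha/g$, and
\[
g\|(I-\Pi_r)y\|_\F^2\lesssim gd\,|y|_\F^2\le\alpha|y|_\F^2\lesssim L^2J .
\]
Thus $Q_\F\lesssim(L^2+\alpha/(\delta g))J$ for $\Pi=\Pi_r$. The rule \eqref{eq:choice} selects the best of the three bounds.

{\bf Edge contributions.} At a node $x\in\E$, the average defined by \eqref{eq:B} minimizes
\[
\sum_{j\in\mN_\E}(u^{(j)}(x)-\zeta)^TB_j(u^{(j)}(x)-\zeta)\qquad\text{over }\zeta\in\mathbb{R}^2 .
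\]
We compare it with the edge mean $\bar u_\E$, which is the same for all $j$. With $\tilde u^{(j)}=u^{(j)}-\bar u_\E$, estimate \eqref{eq:edgecost} gives
\begin{equation}\label{eq:QE}
Q_\E\lesssim\sum_{j\in\mN_\E}\Big(\sum_\star\sigma_\star^{(j)}\|\tilde u_\star^{(j)}\|_\E^2+\gamma h^2\|\tilde u_v^{(j)}\|_\E^2\Big)\lesssim L\sum_{j\in\mN_\E}|u^{(j)}|_{S^{(j)}}^2 .
\end{equation}
The last step uses \eqref{eq:std}, $\|\tilde u_v^{(j)}\|_\E\le\|u_v^{(j)}\|_\E$ and \eqref{eq:vtrace}.
\end{proof}

We prove the lower bound in a form that also covers enlarged coarse spaces.

\begin{lemma}\label{lem:lower}
Let the primal constraints be supplemented by any homogeneous linear constraints that hold on $\Wh$. Let $\F$ be a reversed face, and suppose that at most $k$ constraints in total involve values at the nodes of $\F$. Then every scaling $D$ of range $\delta$ satisfies
\[
\lambda(D)\gtrsim\min\Big\{\frac{Hg_\F}{\sqrt k\,\alpha_\F},\ \frac{\alpha_\F}{\delta g_\F},\ \frac{\alpha_\F}{\beta_\F}\Big\}.
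\]
\end{lemma}

\begin{proof}
We use the face convention, so the dominant component is $u_i$ in $\Omega_1$ and $u_e$ in $\Omega_2$. Let $\lambda=\lambda(D)$, $M=\lceil\sqrt{2k+1}\,\rceil$ and $H'=H/M\sim H/\sqrt k$.
If $\delta>H'/32$, the product of the first two numbers in the minimum is $\lesssim1$, and the claim follows from $\lambda\ge1$. We therefore assume $\delta\le H'/32$.

{\bf Reduction to a scalar operator.} For a scalar function $\psi$ on $\F$, put
\[
\varphi^{(1)}=D_\F^{(2)}(\psi,\psi),\qquad\varphi^{(2)}=-D_\F^{(1)}(\psi,\psi),\qquad T\psi=\varphi_i^{(1)}-\varphi_e^{(2)} .
\]
The value $(T\psi)(x)$ depends only on the values of $\psi$ at nodes $y$ with $|x-y|_\infty<\delta$. Since $\varphi_i^{(1)}-\varphi_i^{(2)}=\psi$, we have $T\psi-\psi=\varphi_v^{(2)}$.

Suppose that $u\in\Wt$ vanishes at all interface nodes outside $\F$ and has the jump $(\psi,\psi)$ on $\F$. Then $P_Du$ consists of $\varphi^{(1)}$ and $\varphi^{(2)}$. As $T\psi$ is a difference of dominant components, \eqref{eq:equiv}, \eqref{eq:trace} and \eqref{eq:vtrace} give
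\begin{equation*}
\alpha[T\psi]_{4\delta}^2+g\|T\psi-\psi\|_\F^2\lesssim|P_Du|_S^2\le\lambda|u|_S^2 .
\end{equation*}
We use two elements of $W_\Gamma$ that are supported on $\F$ and have this jump. The first, $U(\psi)$, equals $\pm(\psi,\psi)$ on a side with $\alpha_j=\alpha$ and zero on the other side. The second, $U'(\psi)$, equals $(0,\psi)$ in $\Omega_1$ and $(-\psi,0)$ in $\Omega_2$, so its dominant components vanish. Estimating their energies by \eqref{eq:facecost}, we get
\begin{align}
g\|T\psi-\psi\|_\F^2&\lesssim\lambda\,\alpha|\psi|_\F^2&&\text{if }U(\psi)\in\Wt,\label{eq:T1}\\
\alpha[T\psi]_{4\delta}^2&\lesssim\lambda\big(\beta|\psi|_\F^2+g\|\psi\|_\F^2\big)&&\text{if }U'(\psi)\in\Wt.\label{eq:T2}
\end{align}

{\bf Test functions.} Divide the face into $M^2$ squares of side $H'$. On the $\nu$-th square choose a function $0\le\psi_\nu\le1$ with Lipschitz constant $\lesssim1/H'$. It equals $1$ on the concentric square of side $H'/2$, which we call the core, and it vanishes outside the open square.
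Let $\eta(x_1)$ be the continuous $8\delta$-periodic function that equals $1$ on $[0,3\delta]$, equals $0$ on $[4\delta,7\delta]$, and is linear on the two remaining intervals.

Consider $\psi=\sum_\nu t_\nu\psi_\nu$. The requirements $U(\psi)\in\Wt$ and $U'(\eta\psi)\in\Wt$ are at most $2k$ homogeneous linear equations in $M^2>2k$ unknowns. We choose a solution with $\sum_\nu t_\nu^2=1$. Since the open squares are disjoint and $h\le\delta\le H'/32$,
\[
\|\eta\psi\|_\F\le\|\psi\|_\F\lesssim H',\qquad\|\nabla_h\psi\|_\F\lesssim1,\qquad\|\nabla_h(\eta\psi)\|_\F\lesssim H'/\delta .
\]
By \eqref{eq:sine}, $|\psi|_\F^2\lesssim H'$ and $|\eta\psi|_\F^2\lesssim H'^2/\delta$.

{\bf Use of the range.} Let $X$ be the set of nodes in the cores with $x_1\in[\delta,2\delta]$ modulo $8\delta$, and let $\|\cdot\|_X$ be the norm $\|\cdot\|_\F$ restricted to $X$. Each core is at least two periods wide, so it contains $\gtrsim(H'/h)^2$ nodes of $X$. Hence $\|\psi\|_X^2\gtrsim H'^2$.

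For $x\in X$, the point $x+4\delta e_1$ is a node of $\F$. Moreover, $\eta=1$ within distance $\delta$ of $x$, and $\eta=0$ within distance $\delta$ of $x+4\delta e_1$. Therefore
\[
T(\eta\psi)(x)=(T\psi)(x),\qquad T(\eta\psi)(x+4\delta e_1)=0,
\]
which implies $\|T\psi\|_X^2\le4\delta\,[T(\eta\psi)]_{4\delta}^2$. Applying \eqref{eq:T1} to $\psi$ and \eqref{eq:T2} to $\eta\psi$, we conclude that
\[
H'^2\lesssim\|\psi-T\psi\|_\F^2+\|T\psi\|_X^2\lesssim\lambda H'^2\Big(\frac{\alpha}{gH'}+\frac{\beta}{\alpha}+\frac{\delta g}{\alpha}\Big).
\]
This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:lower} with $k=2$, together with $\lambda(D)\ge1$, gives \eqref{eq:mainlow}. Each minimum in Lemma \ref{lem:upper} is at most $L^2\Lambda_\delta$. It is also at most the geometric mean of its first two entries, which is $(H/\delta)^{1/2}$. This gives \eqref{eq:mainup}.
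\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
{\bf Lower bound.} Fix $\G$ and $j\in\mN_\G$, and let $\psi\ne0$ have zero mean on $\G$. Let $u^{(j)}=(\psi,\psi)$ on $\G$, and let all other values of $u$ vanish. Then $u\in\Wt$, and $(E_Du)_v=\theta_\G^{(j)}\psi$ on $\G$.
On a face, take for $\psi$ the sine mode $p=(2,1)$. By \eqref{eq:facecost}, \eqref{eq:sine} and \eqref{eq:vtrace},
\[
|u|_S^2\lesssim\alpha_jH^{-1}\|\psi\|_\F^2,\qquad|E_Du|_S^2\gtrsim g_\F\big(\theta_\F^{(j)}\big)^2\|\psi\|_\F^2 .
\]
On an edge, \eqref{eq:edgecost} and \eqref{eq:vtrace} give $|u|_S^2\lesssim\alpha_j\|\psi\|_\E^2$ and $|E_Du|_S^2\gtrsim\gamma h^2(\theta_\E^{(j)})^2\|\psi\|_\E^2$. Hence $\lambda(D_\rho)\gtrsim R$.

For the upper bound we use \eqref{eq:split} and the elementary inequality
\begin{equation}\label{eq:rho}
\sigma_\star^{(j)}\big(d_\star^{(k)}\big)^2\le\min\{\sigma_\star^{(j)},\sigma_\star^{(k)}\}.
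\end{equation}

{\bf Face contributions.} We apply the second form of \eqref{eq:facecost}. The terms containing the conductivities are $\lesssim L^2J$ by \eqref{eq:rho}, the face constraints and \eqref{eq:std}. For the remaining terms, note that
\[
\big(\varphi_\F^{(1)}\big)_v=\theta_\F^{(2)}w_i+d_e^{(2)}w_v,\qquad
-\big(\varphi_\F^{(2)}\big)_v=\theta_\F^{(1)}w_i+d_e^{(1)}w_v,\qquad\theta_\F^{(1)}=-\theta_\F^{(2)} .
\]
By the face convention $\sigma_e^{(1)}=\beta_1$, so $d_e^{(1)}\le\beta_1/\beta_2$. The definition of $\ell_j$ gives $g_2/g_1\le(\beta_2/\beta_1)^{1/2}$. Hence $g_2(d_e^{(1)})^2\le g_1$, and \eqref{eq:wv} controls both terms with $w_v$. By \eqref{eq:yz}, $g\|w_i\|_\F^2\lesssim(1+Hg/\alpha)J$. Since $|\theta_\F^{(j)}|\le1$, we obtain $Q_\F\lesssim(L^2+R)J$.

{\bf Edge contributions.} With $\tilde u^{(k)}$ as in \eqref{eq:QE},
\[
\big(\varphi_\E^{(j)}\big)_\star=\tilde u_\star^{(j)}-\sum_kd_\star^{(k)}\tilde u_\star^{(k)},\qquad
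\big|d_i^{(k)}\tilde u_i^{(k)}-d_e^{(k)}\tilde u_e^{(k)}\big|\le\big|\theta_\E^{(k)}\tilde u_m^{(k)}\big|+\big|\tilde u_v^{(k)}\big| .
\]
By \eqref{eq:edgecost} and \eqref{eq:rho}, $Q_\E$ is bounded, up to a constant, by the middle expression in \eqref{eq:QE} plus
\[
\sum_{k\in\mN_\E}\gamma h^2\big(\theta_\E^{(k)}\big)^2\|\tilde u_m^{(k)}\|_\E^2\le R\sum_{k\in\mN_\E}\alpha_k\|\tilde u_m^{(k)}\|_\E^2\lesssim LR\sum_{k\in\mN_\E}|u^{(k)}|_{S^{(k)}}^2 .
\]
Summation over faces and edges completes the proof.
\end{proof}

\section{Consequences and examples}\label{sec:cons}
The hypotheses of Theorem \ref{thm:main} remain in force, unless a different primal space is specified. For $q>1$, the \emph{checkerboard of contrast $q$} is the isotropic tissue in which $(\sigma_i^{(j)},\sigma_e^{(j)})$ equals $\gamma h^2(q,1)$ and $\gamma h^2(1,q)$ on alternate cubes. All its faces are reversed, with
\begin{equation}\label{eq:checker}
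\alpha_\F=q\gamma h^2,\qquad\beta_\F=\gamma h^2,\qquad g_\F=\gamma h .
\end{equation}

\begin{corollary}[Square-root law]\label{cor:sqrt}
Fix the mesh, the partition and the reaction coefficient $c$. Then
\[
\Big(\frac H\delta\Big)^{1/2}\lesssim\ \sup_{D_i,D_e}\ \inf_{D\ \text{of range}\ \delta}\lambda(D)\ \lesssim L^2+\Big(\frac H\delta\Big)^{1/2},
\]
where the supremum is over all tensors satisfying Assumption \ref{ass} with the given $C_0$. For nodal scalings this quantity is $\sim(H/h)^{1/2}$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:mainup}. By \eqref{eq:checker}, the checkerboard of contrast $q=\sqrt{H\delta}/h$ has $\Lambda_\delta=(H/\delta)^{1/2}$, which gives the lower bound. Finally, $L^2\lesssim(H/h)^{1/2}$.
\end{proof}

A polylogarithmic bound for all conductivities thus requires a range of at least $H$ divided by a power of $L$. It does not require an expensive scaling, as the next statement shows. Both parts follow directly from \eqref{eq:mainup}.

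\begin{corollary}[Robust scalings of linear cost]\label{cor:cheap}
For arbitrary jumps, $\lambda(D_H)\lesssim L^2$. If no face is reversed, then the nodal scaling $D_h$ satisfies $\lambda(D_h)\lesssim L^2$.
\end{corollary}

The second case includes every tissue with $\sigma_i^{(j)}\le\sigma_e^{(j)}$ for all $j$, however strongly the intracellular conductivity is reduced in some of the subdomains.

\begin{corollary}[$\rho$-scaling]\label{cor:rho}
If $\sigma_i^{(j)}/\sigma_e^{(j)}$ does not depend on $j$, then $\lambda(D_\rho)\lesssim L^2$. Otherwise, for a fixed mesh and fixed tensors, $\lambda(D_\rho)$ grows linearly in $\gamma$ as $\gamma\to\infty$. It therefore grows like $1/\tau$ as $\tau\to0$, if $\partial\Ion/\partial v$ stays bounded.
\end{corollary}

\begin{proof}
In the first case $R=0$. In the second case the ratio changes across some face, and there $\theta_\F^{(j)}\ne0$. For large $\gamma$ all $g_j$ equal $\gamma h$, so $R$ is a positive multiple of $\gamma$. Both claims follow from Theorem \ref{thm:rho}.
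\end{proof}

In the worst case, a few additional constraints cannot repair a nodal scaling, however they are selected.

\begin{corollary}[Enlarged coarse spaces]\label{cor:adapt}
Let $K\ge1$. There is a contrast $q\sim K$ such that, on the checkerboard of contrast $q$, the following holds. If a nodal scaling and an enlarged primal space as in Lemma \ref{lem:lower} achieve $\lambda(D)\le K$, then each face is involved in $\gtrsim K^{-4}(H/h)^2$ primal constraints.
\end{corollary}

\begin{proof}
If a face is involved in $k$ constraints, Lemma \ref{lem:lower} and \eqref{eq:checker} give $K\ge c_1\min\{H/(\sqrt k\,qh),\,q\}$, with $0<c_1\le1$ depending only on $C_0$. For $q=2K/c_1$, the minimum must be the first entry. Hence $\sqrt k\ge c_1^2H/(2K^2h)$.
\end{proof}

\begin{remark}
On each face or edge, the deluxe average minimizes $Q_\G$ in \eqref{eq:split} among all possible values of the average. The proof of Lemma \ref{lem:upper} with $\delta=H$ therefore applies to it as well. In particular, on the checkerboard of contrast $(H/h)^{1/2}$, every nodal scaling is worse than the deluxe scaling by a factor $\gtrsim(H/h)^{1/2}/L^2$.
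\end{remark}

\begin{remark}
The face constraints cannot be omitted on reversed faces. Suppose that there are at least two cubes in each direction. Let $(\sigma_i^{(j)},\sigma_e^{(j)})=\gamma h\,(H,h)$ on one side of an interface plane and $\gamma h\,(h,H)$ on the other.
Let $u=(0,0)$ on the first side and $u=(1,1)$ on the second, except that $u=(0,1)$ at the edges and vertices lying in the plane. Then $u$ is continuous at all edges and vertices. Its dominant components are constant in each cube, so its energy is $\lesssim\gamma h^2H$ per face in the plane.

For any scaling, $P_Du$ is supported on these faces and has the jump $\pm(1,1)$ there. Each adjacent cube has another face on which $P_Du$ vanishes. The trace and Friedrichs inequalities for the dominant components, together with \eqref{eq:vtrace}, then show that the energy of $P_Du$ is $\gtrsim\gamma hH^2$ per face. With vertex and edge constraints alone, this tissue thus has $\lambda(D)\gtrsim H/h$ for every scaling, including the deluxe one.
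\end{remark}

\section{Conclusions}
For cubic subdomains with vertex, edge and face constraints, and under Assumption \ref{ass}, we have determined up to a squared logarithm what a scaling of given range can achieve for the Bidomain Jacobian.
The $\rho$-scaling suffices when the two conductivities jump together, and a nodal scaling that mixes the two potentials suffices when no face is reversed. In general the best nodal scaling has worst-case order $(H/h)^{1/2}$, and a moving average on each reversed face restores the squared-logarithmic bound.
The constants depend on the anisotropy of the tensors and have not been evaluated, and no numerical experiments are reported here. A comparison of the filtered and deluxe scalings at practical values of $H/h$, and the extension to unstructured partitions, are left for future work.

\end{document}
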